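# Rate of Convergence of the Method of Conjugate Subgradients with Constrained Memory and an Optimal Restart Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—The conjugate subgradient method of Nurminskii and Tien stores at most $N+1$ vectors and restarts when its search direction becomes short. For fixed $N$ and the best nonincreasing restart thresholds, its dimension-free worst-case complexity on strongly convex functions with bounded subgradients on the Lebesgue set is shown to be $\varepsilon^{-2}$ up to a logarithmic factor. This is the square of the optimal order. A uniform linear rate fails on every nondegenerate strongly convex maximum of smooth convex functions in $\mathbb R^n$ with between three and $n$ active pieces: for any fixed $N$ and any restart instants, some runs need order $1/\varepsilon$ iterations. A modified method, with a bounded step and restarts governed by the linearization error, attains the optimal orders on convex and strongly convex functions, given bounds on the problem constants. It needs a packet of only two vectors and coincides with the method of conjugate gradients on strongly convex quadratics.

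## 1. INTRODUCTION

We study the problem

$$\min_{x\in E} f(x)=f_\star, \tag{1}$$

where $f$ is a finite convex function on a finite-dimensional Euclidean space $E$ and the solution set $X_\star$ is nonempty. The conjugate subgradient methods of Wolfe [1] and Lemaréchal [2] solve (1) by line searches along the shortest vector in the convex hull of a packet of subgradients. On quadratic functions they reduce to the method of conjugate gradients.

Nurminskii and Tien [3] bounded the packet size independently of the accuracy and proved convergence for strongly convex $f$. They gave no rate, but their experiment with a maximum of quadratics suggested a linear one. They also asked for a better compromise between keeping old subgradients and losing them at a restart. The present paper answers both questions.

Let $\mu$ be the modulus of strong convexity, $G$ a bound on the subgradients on the initial Lebesgue set, and $Q=G^2/(\mu\varepsilon)$. Optimal methods reach accuracy $\varepsilon$ in $O(Q)$ iterations. We prove the following.

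- For a fixed packet size, the method of [3] needs $O(Q^2)$ iterations with suitable thresholds. In unrestricted dimension, no nonincreasing thresholds improve on the order $Q^2/\ln Q$. Geometric thresholds can require $\exp(c/\sqrt\varepsilon)$ iterations (Theorems 1 and 2).
- A different rule for forgetting, together with a bound on the step, gives $O(Q)$ iterations for every packet size. It also gives the optimal order without strong convexity and preserves conjugate gradients on quadratics. Its control sequence uses bounds on the problem constants (Theorems 3 and 4).
- For fixed packet size, the method of [3] has no uniform rate better than $1/t$ on any nondegenerate strongly convex maximum of smooth convex functions with between three and $\dim E$ active pieces. This holds for arbitrary restart instants. The choice of subgradients is restricted only at points where all these pieces meet (Theorem 5).

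The optimal orders themselves are known for other algorithms. These include subgradient and bundle methods [4, 5], recent parameter-free methods [6], and line search methods with other directions [7, 8]. Linear or nearly linear rates on piecewise-smooth problems are known for other algorithms as well [9–11]. To our knowledge, neither the lower bounds above nor the optimal orders were known for conjugate subgradient descent.

Several tools are borrowed. Linearization errors and aggregation come from bundle methods [12, 13], and the distance estimate in Theorem 3 follows Polyak [14]. The slow turning of directions used in Theorem 2 is related to Powell's example for the Fletcher–Reeves method [15]. We also use convex interpolation, as in [16], and the $UV$-decomposition [17].

## 2. TWO METHODS OF CONJUGATE SUBGRADIENTS

Both methods start from a point $x^0$ with the packet $\{g^0\}$, $g^0\in\partial f(x^0)$, and stop if a zero subgradient is obtained. The integer $N\ge1$ limits the memory. We write $\Delta_t=f(x^t)-f_\star$ and $s_t=\|x^{t+1}-x^t\|$.

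**Algorithm 1** [3]. Positive thresholds $\delta_r\to0$ are given, and initially $r=0$. Iteration $t$ is as follows.

*Step 1.* Find the shortest vector $p^t$ in the convex hull of the packet. While $\|p^t\|\le\delta_r$, *restart*: increase $r$ by one, replace the packet by $\{g^t\}$, and set $p^t=g^t$.

*Step 2.* Find $x^{t+1}=x^t-\lambda_tp^t$ by exact line search. Choose $g^{t+1}\in\partial f(x^{t+1})$ with $g^{t+1}\cdot p^t=0$.

*Step 3.* Add $g^{t+1}$ to the packet. If $N$ iterations have passed since the last restart or compression, *compress* the packet to $\{p^t,g^{t+1}\}$.

The instant $0$ counts as a restart. Restarts divide a run into *cycles*, and compressions divide a cycle into *blocks*. The first vector in the packet of a block is denoted by $z$.

To each convex combination $q=\sum\chi_ig^i$ of computed subgradients we attach its linearization error

$$\alpha(q,x)=f(x)-\sum\chi_i\bigl(f(x^i)+g^i\cdot(x-x^i)\bigr)\ge0 .$$

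This costs one stored number per vector, since a move from $x$ to $x'$ adds $f(x')-f(x)-q\cdot(x'-x)$ to it. If $f(x')\le f(x)$ and $x^\star\in X_\star$, then

$$\alpha(q,x')\le\alpha(q,x)+\|q\|\,\|x'-x\|,\qquad f(x)-f_\star\le\alpha(q,x)+q\cdot(x-x^\star). \tag{2}$$

**Algorithm 2.** A nonincreasing sequence $\theta_t>0$ is given. Iteration $t$ is as follows.

*Step 1.* Find the shortest vector $p^t$ in the convex hull of the packet.

*Step 2.* Find $x^{t+1}=x^t-\lambda_tp^t$ by minimizing $f$ over $0\le\lambda\le\theta_t/\|p^t\|^2$. If $p^t=0$, set $x^{t+1}=x^t$.

*Step 3.* If $\lambda_t$ equals its upper bound, or $\alpha(p^t,x^{t+1})>4\theta_{t+1}$, restart with the packet $\{g^{t+1}\}$ for any $g^{t+1}\in\partial f(x^{t+1})$.

*Step 4.* Otherwise choose $g^{t+1}\in\partial f(x^{t+1})$ with $g^{t+1}\cdot p^t=0$. Form the new packet from $p^t$, $g^{t+1}$, and at most $N-1$ vectors $q$ of the old packet with $\alpha(q,x^{t+1})\le\theta_{t+1}$.

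In both algorithms every $q$ in the hull of the packet satisfies

$$q\cdot p^t\ge\|p^t\|^2. \tag{3}$$

Taking $q=g^t$ shows that negative multipliers cannot decrease $f$. Hence $\lambda_t\ge0$ in Algorithm 1. In Step 4 of Algorithm 2, $x^{t+1}$ minimizes $f$ on the whole line, so the orthogonal subgradient exists.

Within a cycle, the hull contains the orthogonal vectors $p^{t-1}$ and $g^t$. Therefore

$$\|p^t\|^{-2}\ge\|p^{t-1}\|^{-2}+\|g^t\|^{-2}. \tag{4}$$

In particular, if the subgradients are bounded by $G$, the $j$th direction of a cycle has norm at most $G/\sqrt j$.

## 3. RATE OF CONVERGENCE OF THE ALGORITHMS

Let $\mathcal F(\mu,G)$ consist of the pairs $(f,x^0)$, in any finite dimension, for which $f-\frac\mu2\|\cdot\|^2$ is convex and all subgradients on the Lebesgue set $\{f\le f(x^0)\}$ have norm at most $G$. Recall that $Q=G^2/(\mu\varepsilon)$.

**Theorem 1.** *Let $(f,x^0)\in\mathcal F(\mu,G)$, $Q\ge1$, and $\delta_r=G/\sqrt{r+1}$. Then Algorithm 1 achieves $\Delta_t\le\varepsilon$ within $O(N^2Q^2)$ iterations.*

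**Proof.** Consider a cycle from $x^a$ to $x^b$ with threshold $\delta_r$. For one of its blocks, let $\ell$ be the length of the path travelled. Let $p$ be the last shortest vector of the block, that is, either the next $z$ or the vector that causes the restart. Denote by $\alpha$ the error of $z$ at the start of the block and by $\alpha'$ the error of $p$ at its end.

In the first block, (2) gives $\alpha'\le G\ell$. In any other block write $p=\chi z+(1-\chi)q$, where $q$ is a convex combination of the subgradients of the block. We claim that

$$\|z\|^2\le4G^2(1-\chi). \tag{5}$$

This is clear if $\chi=0$. If $\chi>0$, then $p\cdot z=\|p\|^2$. Put $\omega=(\|z\|^2-\|p\|^2)^{1/2}$. Each subgradient of the block is orthogonal to $z$ or to an earlier direction $p'$ of the block. By (3), $\|z-p'\|^2\le\|z\|^2-\|p'\|^2\le\omega^2$. Thus $q\cdot z\ge-G\omega$, and

$$\omega^2\le(1-\chi)(\|z\|^2+G\omega).$$

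By (4), $\|z\|^2\le\sqrt2\,G\omega$. Hence $\omega\le(1+\sqrt2)G(1-\chi)$, and (5) follows.

From (2) and (5),

$$\alpha'\le\chi(\alpha+\ell\|z\|)+(1-\chi)G\ell\le\chi\alpha+3G\ell\sqrt{1-\chi}.$$

The Cauchy inequality gives $\alpha'^2\le\alpha^2+9G^2\ell^2$. A block has at most $N$ steps, and exact line search gives $\Delta_t-\Delta_{t+1}\ge\mu s_t^2/2$. The final error $\bar\alpha$ of the cycle therefore satisfies

$$\bar\alpha^2\le18NG^2(\Delta_a-\Delta_b)/\mu .$$

By (2), $\Delta_b\le\bar\alpha+\delta_r\sqrt{2\Delta_b/\mu}$, so $\Delta_b\le2\bar\alpha+2\delta_r^2/\mu$.

Suppose $r\ge4Q$ and $\Delta_b>\varepsilon$. Then $\Delta_b\le4\bar\alpha$, so $\Delta_b^2\le H(\Delta_a-\Delta_b)$ with $H=288NG^2/\mu$. Since $\Delta_b\le G^2/(2\mu)\le H$, we get $1/\Delta_b-1/\Delta_a\ge1/(2H)$. There are at most $576NQ$ such cycles. The accuracy is thus reached with $r=O(NQ)$, and cycle $r$ has at most $r+1$ iterations by (4). ∎

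The next theorem shows that the square cannot be removed by a better choice of thresholds.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\delta_r\to0$ be positive and nonincreasing, and let $Q\ge CN^2$. Then some $(f,x^0)\in\mathcal F(\mu,G)$ admits a run of Algorithm 1 with*

$$\Delta_t\ge\varepsilon\quad\text{for all}\quad t\le\frac{cQ^2}{N^3\ln Q}.$$

*If $\delta_r=\delta_0q^r$, $0<q<1$, and $\varepsilon$ is small enough, the range can be extended to $t\le\exp(c'/\sqrt\varepsilon)$, with $c'>0$ independent of $\varepsilon$.*

**Proof.** We construct a polygonal path and subgradients that force the algorithm to follow it. We then find a function with these subgradients. Below, $c$ and $C$ are absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

*(a) Turning in a plane.* Let $\tau_0,\tau_1,\dots$ be unit vectors in a plane, each obtained from the preceding one by rotation through $\varphi$, where $N\varphi\le1/4$. Let $\nu_j$ be the unit vector in this plane with $\nu_j\cdot\tau_{j-1}=0$ and $\nu_j\cdot\tau_j=-\sin\varphi$. For $D>0$ and $1\le j\le N$ put

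$$z=-\frac{\tau_0}{D},\qquad D_j=\frac{D}{\cos j\varphi},\qquad g_j=\frac{\nu_j}{D_j\sin\varphi},\qquad p_j=-\frac{\tau_j}{D_j}. \tag{6}$$

Then $z\cdot p_j=g_j\cdot p_j=\|p_j\|^2$, and for $i<j$

$$g_i\cdot p_j=\frac{\sin((j-i+1)\varphi)}{D_iD_j\sin\varphi}\ge\|p_j\|^2 .$$

The vector $p_j$ is a nonnegative combination of $z$ and $g_j$. Multiplication by $p_j$ shows that the coefficients sum to one. So $p_j$ is the shortest vector of $\operatorname{co}\{z,g_1,\dots,g_j\}$, and (6) describes a possible block of the algorithm.

*(b) One cycle.* Take orthonormal vectors $e_0,\dots,e_{K+1}$, $K\ge1$. For $1\le k\le K$, the triangle $e_{k-1}e_ke_{k+1}$ has an inscribed circle of radius $\varrho=1/\sqrt6$. *Arc $k$* is the arc of angle $2\pi/3$ that joins the midpoints of the two sides meeting at $e_k$.

Divide this arc into $m_k$ parts of angle $\varphi_k=2\pi/(3m_k)$. Draw the tangents at all division points, including the ends. Consecutive tangents meet at $m_k$ *vertices of arc $k$*.

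The path starts at $e_0$, visits the vertices of arcs $1,\dots,K$ in order, and ends at $M=(e_K+e_{K+1})/2$. Every edge lies on one of the tangents. The first edge has length at least $1/\sqrt2$ and is called *long*.

At $e_0$ prescribe the subgradient $\gamma(e_0-e_1)/\sqrt2$. At the vertices of the arcs use (6). Thus the subgradient is directed along the outer normal to the incoming edge, in the plane of the triangle. Let $\gamma/\Lambda_k$ be the norm of the direction leaving arc $k$, with $\Lambda_0=1$. Choose recursively

$$n_k=\lceil10\Lambda_{k-1}\rceil,\qquad m_1=Nn_1-1,\qquad m_k=Nn_k\quad(k\ge2).$$

The first block of a cycle makes $N-1$ turns and every other block makes $N$. So arc $k$ takes exactly $n_k$ blocks. The plane changes only at compressions, and (a) applies throughout.

Each block turns through at most $2\pi/(3(n_k-1))<1/4$. At least $n_k-1$ blocks turn through $2\pi/(3n_k)$ or more. Since $\beta^2/2\le-\ln\cos\beta\le\beta^2$ on $[0,1/4]$, we have $1/n_k\le\ln(\Lambda_k/\Lambda_{k-1})\le6/n_k$. Hence

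$$\tfrac1{11}\le\Lambda_k-\Lambda_{k-1}\le1,\qquad \Lambda_k\asymp k,\qquad m_k\asymp Nk. \tag{7}$$

The numbers $\Lambda_k$ do not depend on $\gamma$. By (6), all prescribed subgradients have norms in $[\gamma,9N\gamma]$.

*(c) Joining the cycles.* Put $\gamma_0=G/(40N)$ and $\bar\delta=6\sqrt{\mu\varepsilon}$. The assumption on $Q$ ensures $\bar\delta\le\gamma_0/4$. Let $r_\star$ be the first index with $\delta_r<\bar\delta$. We build one cycle for each $r\ge r_\star$ and treat the smaller indices in (f).

Define $\delta'\in(\delta_r,2\delta_r)$ by $\delta'^{-2}=\delta_r^{-2}-(2\gamma_0)^{-2}$. Take the least $K$ with $\Lambda_K\delta'\ge\gamma_0$ and put $\gamma=\Lambda_K\delta'$. Then $\gamma\in[\gamma_0,2\gamma_0]$ and $K\asymp\gamma_0/\delta_r$. All subgradients have norms in $[\gamma_0,G/2]$.

The last direction of the cycle has norm $\delta'>\delta_r$, so no restart occurs too early. By (4), a further orthogonal subgradient with norm in $[\gamma_0,2\gamma_0]$ causes exactly one restart.

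Each cycle is translated by its own *centre* $o$. For the next cycle, take new orthonormal vectors $F,e_1',e_2',\dots$, orthogonal to all vectors used before, and put

$$e_0'=M+F/\sqrt2,\qquad o'=o-F/\sqrt2 .$$

Then $\|e_0'\|=1$ and $o'+e_0'=o+M$. The first subgradient of the new cycle is orthogonal to the last edge of the old one, as required.

*(d) Convex position of the path.* Let $y^0,y^1,\dots$ be the vertices of the whole path, and let $L_{ij}$ be the length of the path between $y^i$ and $y^j$. A junction of two cycles carries the subgradient of the cycle that it opens. Let $\nu^i$ be the normalized subgradient at $y^i$ and $\sigma_i(y)=\nu^i\cdot(y^i-y)$. We claim that, for an absolute $c_1>0$:

1. $\sigma_i(y^j)\ge0$ for all $j$.
2. $\sigma_i\ge c_1$ at the centre of the cycle of $y^i$ and at all later centres.
3. $\sigma_i(y^j)\ge c_1\min\{1,L_{ij}^2\}$ if $j>i$, and also if $j\le i-2$ and no long edge lies between the two points.

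Use the coordinates $\xi_l=e_l\cdot(y-o)$ of the cycle of $y^i$. Regard $M$ as a vertex of arc $K$ whose two points of tangency coincide. The construction gives the following.

- A vertex of arc $l$ has $\xi_l\ge1/2\ge\xi_{l\pm1}\ge0$. These three coordinates sum to one, and the others vanish.
- Vertices after $o+M$, and the centres in claim 2, have the coordinates of $\chi M$ with $0\le\chi\le1/2$.
- Vertices before $o+e_0$ have only one nonzero coordinate, $\xi_0=(1+\tilde\xi_{\tilde K}+\tilde\xi_{\tilde K+1})/2\in[1/2,1]$. Here tildes refer to the preceding cycle.

Suppose the points of tangency of a vertex lie at angular distances $\beta\le\beta'$ from a given division point of its arc. The distance from the vertex to the tangent at that division point is

$$\frac{2\varrho\sin(\beta/2)\sin(\beta'/2)}{\cos((\beta'-\beta)/2)}\ge c\beta^2 . \tag{8}$$

First let $y^i$ be a vertex of arc $k$. The coordinates of $\nu=\nu^i$ vanish outside $k-1,k,k+1$ and satisfy $\nu_k\ge\varrho\ge\nu_{k\pm1}$. Moreover, $\sigma_i(y)=\varrho-\sum\nu_l\xi_l$.

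If $y^j$ belongs to the same arc, then $\sigma_i(y^j)$ is given by (8). For $j\ne i-1,i$ we have $\beta\ge\varphi_k$, and hence $L_{ij}\le C\beta$.

Suppose $y^j$ belongs to arc $k+1$. Let $\psi$ be the angular distance from the point of tangency of the edge entering $y^i$ to the common end of the two arcs. Since $\nu_k\ge\nu_{k+1}$, $\xi_k\le\xi_{k+1}$ and $(\nu_k+\nu_{k+1})/2=\varrho\cos\psi$, we have

$$\sigma_i(y^j)\ge\varrho\bigl(1-(1-\xi_{k+2})\cos\psi\bigr)\ge\varrho\Bigl(\xi_{k+2}+\frac{1-\cos\psi}2\Bigr)\ge c(\beta^2+\psi^2).$$

Here $\beta$ is measured from the common end. We used (8) and the fact that $3\varrho\,\xi_{k+2}$ is the distance to the common side. Arc $k-1$ is treated symmetrically. Unless $j=i-1$, one of $\beta,\psi$ is at least a full division angle. The division angles of neighbouring arcs are comparable by (7), so $L_{ij}\le C(\beta+\psi)$.

On all other arcs of the cycle, $\sigma_i\ge\varrho/2$. The same bound holds after $o+M$ and at the centres, because $\nu\cdot M\le\varrho$. At $o+e_0$ and before it, $\sigma_i\ge0$ because $\nu_0\le\varrho$.

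Now let $y^i=o+e_0$, so that $\sigma_i=(1-\xi_0+\xi_1)/\sqrt2$. This is at least $1/(2\sqrt2)$ at later vertices and at the centres. At earlier vertices it equals $(1-\tilde\xi_{\tilde K}-\tilde\xi_{\tilde K+1})/(2\sqrt2)\ge0$. On the last arc of the preceding cycle this is a constant multiple of (8). On the other arcs of that cycle it is at least $1/(4\sqrt2)$. The three claims follow.

*(e) The function.* Put

$$w=\frac{3\varepsilon}{c_1\gamma_0},\qquad S=\frac{\varepsilon}{8\mu w^2}\asymp\frac Q{N^2},\qquad S_t=\sum_{l<t}\|y^{l+1}-y^l\|^2 .$$

We may assume that $S$ exceeds any given absolute constant. Take any $T$ with $S_T\le S$, and let $y^\star$ be the centre of the cycle of $y^T$.

Each cycle lies within distance $1$ of its centre. Successive centres differ by mutually orthogonal vectors of length $1/\sqrt2$. So if $h\ge1$ long edges lie between two vertices, then

$$\|y^i-y^j\|^2\le(2+\sqrt{h/2})^2\le8h\le16|S_i-S_j|. \tag{9}$$

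For the same reason, all squared distances among $y^0,\dots,y^T,y^\star$ are at most $16S$.

Set $x^t=wy^t$ and $f_t=2\varepsilon-8\mu w^2S_t\in[\varepsilon,2\varepsilon]$, and let $g^t$ be the prescribed subgradients. Add the triple $x^\star=wy^\star$, $f_\star=0$, $g^\star=0$. We check that all pairs of indices satisfy

$$f_j\ge f_i+g^i\cdot(x^j-x^i)+\frac\mu2\|x^j-x^i\|^2. \tag{10}$$

The quadratic term never exceeds $\varepsilon$, which settles $i=\star$. For $j=\star$, claim 2 makes the linear term at most $-3\varepsilon$. For $j=i-1$, or for $j<i$ with a long edge in between, (10) follows from claim 1 and (9), together with the definition of $f_t$.

In the remaining cases, claim 3 makes the linear term at most $-3\varepsilon\min\{1,L_{ij}^2\}$, whereas

$$f_i-f_j+\frac\mu2\|x^j-x^i\|^2\le\min\{2\varepsilon,\ 9\mu w^2L_{ij}^2\}\le2\varepsilon\min\{1,L_{ij}^2\}.$$

By (10), the strongly convex function

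$$f(x)=\max_i\Bigl\{f_i+g^i\cdot(x-x^i)+\frac\mu2\|x-x^i\|^2\Bigr\} \tag{11}$$

has the prescribed values and subgradients, and its minimum is $0$. Since $g^{t+1}\cdot p^t=0$, each $x^{t+1}$ is the result of the exact line search.

*(f) The first $r_\star$ thresholds.* If $r_\star=0$ or $\delta_{r_\star-1}\ge\|g^0\|$, Step 1 moves the counter to $r_\star$ at once.

Otherwise $\delta:=\delta_{r_\star-1}<G/20$. Take two more orthonormal vectors $a,a'$, orthogonal to all previous ones. Start instead from $\bar x=x^0+\sqrt{\varepsilon/\mu}\,(a+a')$ and prescribe the value $4\varepsilon$ there. Any vectors $\eta a$ and $\eta a'$ with $\bar\delta\le\eta\le G/2$ may be prescribed as subgradients at $\bar x$. Indeed, the old pieces of (11) are at most $2\varepsilon+2\varepsilon$ at $\bar x$. The new pieces are at most $4\varepsilon-6\varepsilon+2\varepsilon=0$ at the old points.

Let $r_0$ be the first index with $\delta_r<G/2$. Put $\eta_r=\min\{G/2,\,6\delta_r/5\}$ for $r_0\le r<r_\star-1$. Define $\eta=\eta_{r_\star-1}$ by $2\eta^{-2}=\delta^{-2}-G^{-2}$, so that $\sqrt2\,\delta<\eta<3\delta/2$.

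Supply at $\bar x$ subgradients of norms $\eta_{r_0},\dots,\eta_{r_\star-2},\eta,\eta$, directed alternately along $a$ and $a'$. The first moves the counter to $r_0$, and all steps between them are zero. Each subsequent one except the last raises the counter by exactly one, because $\eta_r^{-2}+\eta_{r+1}^{-2}\ge\delta_r^{-2}$ and $\eta_{r+1}>\delta_{r+1}$.

The last gives the direction $\eta(a+a')/2$, whose norm exceeds $\delta$. The line search then arrives at $x^0$, where $g^0$ causes a restart and moves the counter to $r_\star$.

On $\{f\le4\varepsilon\}$, every piece has a gradient of norm at most $G/2+5\sqrt{\mu\varepsilon}\le G$. Thus the problem belongs to $\mathcal F(\mu,G)$.

*(g) The number of iterations.* Every cycle has at least $K_0\asymp\gamma_0/\bar\delta\asymp\sqrt S$ arcs, and hence at least $cNS$ edges. By (7), the edges of arc $k$ have length $O(1/(Nk))$. The long edge and the first $K_0$ arcs of a cycle therefore contribute $O(\ln S)$ to $S_T$. Each further edge contributes $O(1/(N^2S))$. Consequently,

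$$S_T\le C\Bigl(1+\frac T{NS}\Bigr)\ln S .$$

So $S_T\le S$ whenever $T\le cNS^2/\ln S$, which proves the first assertion.

For geometric thresholds and small $\varepsilon$, the $j$th cycle has order $K_0q^{-j}$ arcs, with constants now depending on $q$. The first $J$ cycles contribute $O(J\ln S+J^2)$ to $S_T$. We may therefore take $J$ of order $\sqrt S$, and the last of these cycles has at least $\exp(c'/\sqrt\varepsilon)$ edges. ∎

In this example the algorithm keeps using a direction whose linearization error is already too large to guarantee progress. Algorithm 2 discards such a direction. The proof below shows that every discarded packet has already produced progress proportional to the work spent on it.

**Theorem 3.** *Let $f$ be convex, with subgradients bounded by $G$ on $\{f\le f(x^0)\}$. For every $N\ge1$ and all $a<b$ with $\theta_b\ge\theta_a/2$, Algorithm 2 satisfies*

$$\Delta_b\le\max\Bigl\{9\theta_a,\ \frac{49G^2\operatorname{dist}(x^a,X_\star)^2}{(b-a)\theta_a}\Bigr\}. \tag{12}$$

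*In particular, the following estimates hold, each assumption being imposed on the Lebesgue set.*

*(i) If $\operatorname{dist}(x,X_\star)\le R$ and $\theta_t=2GR/\sqrt{t+1}$, then $\Delta_t\le49GR/\sqrt t$.*

*(ii) If $f(x)-f_\star\ge\frac\mu2\operatorname{dist}(x,X_\star)^2$ and $\theta_t=\Theta/(t+1)$ with $\Theta\ge196G^2/\mu$, then $\Delta_t\le36\Theta/(t+1)$.*

*(iii) If $f(x)-f_\star\ge\kappa\operatorname{dist}(x,X_\star)$ and $\theta_t=\theta_02^{-\lfloor t/L\rfloor}$, with $\theta_0\ge\Delta_0/18$ and an integer $L\ge1764G^2/\kappa^2$, then $\Delta_t\le18\theta_t$.*

**Proof.** Write $\theta=\theta_a$ and $\Delta=\Delta_b$, and assume $\Delta>9\theta$. Let $x^\star$ be the solution nearest to $x^a$ and $\rho=\|x^a-x^\star\|$.

For $a\le t<b$, all errors in the packet are at most $4\theta$. By (2), $p^t\cdot(x^t-x^\star)\ge\Delta-4\theta\ge\Delta/2$. Put $D_t=1/\|p^t\|$. Step 2 gives $s_t\le\theta D_t$, so

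$$\|x^{t+1}-x^\star\|^2\le\|x^t-x^\star\|^2-(2\Delta-9\theta)s_tD_t\le\|x^t-x^\star\|^2-\Delta s_tD_t .$$

It follows that

$$\sum_{t=a}^{b-1}s_tD_t\le\rho^2/\Delta,\qquad D_t\le2\rho/\Delta. \tag{13}$$

Consider a complete cycle inside $[a,b)$, with last iteration $m$. Define

$$\sigma_t=\bigl(\alpha(p^t,x^t)-\theta\bigr)_+D_t .$$

This quantity vanishes at the start of the cycle. For $t<m$, let $\chi$ be the weight of $p^t$ in $p^{t+1}$. All other vectors of the new packet have errors at most $\theta$ and nonnegative scalar products with $p^t$. Hence $p^{t+1}\cdot p^t\ge\chi\|p^t\|^2$, which gives $\chi D_{t+1}\le D_t$. Therefore

$$\sigma_{t+1}\le\bigl(\alpha(p^t,x^{t+1})-\theta\bigr)_+D_t\le\min\{\sigma_t+s_t,\ 3\theta D_t\}. \tag{14}$$

At iteration $m$, either $s_m=\theta_mD_m$ or $\alpha(p^m,x^{m+1})>2\theta$. In both cases $\sigma_m+s_m\ge\theta D_m/2$.

Let $j$ be the last index of the cycle with $\sigma_j\le\theta D_m/4$. The first bound in (14) gives $s_j+\dots+s_m\ge\theta D_m/4$. The second gives $D_j\ge D_m/12$ if $j<m$, and this is trivial if $j=m$. Since $D_t$ increases within a cycle,

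$$\sum_{t=j}^ms_tD_t\ge\theta D_m^2/48 .$$

By (4), the cycle has at most $G^2D_m^2$ iterations. By (13), the complete cycles together have at most $48G^2\rho^2/(\theta\Delta)$ iterations. At most two other cycles meet $[a,b)$, and each contributes at most $4G^2\rho^2/\Delta^2$. Thus $b-a\le49G^2\rho^2/(\theta\Delta)$, which is (12).

For (i), take $a=\lfloor t/2\rfloor$ and $b=t$.

For (ii), take $a=2^k-1$ and $b=2^{k+1}-1$. Then $\Delta_b\le\max\{9\Theta2^{-k},\Delta_a/2\}$. Since $\Delta_0\le2G^2/\mu$, induction gives $\Delta_{2^k-1}\le18\Theta2^{-k}$. Monotonicity covers the other indices.

For (iii), take $a=kL$ and $b=a+L$. By (12), $\Delta_a\le18\theta_a$ implies $\Delta_b\le9\theta_a=18\theta_b$. ∎

If the constants are unknown, $\theta_t=1/\sqrt{t+1}$ still gives $\Delta_t=O(t^{-1/2})$ for every convex function with a bounded Lebesgue set.

The orders in (i) and (ii) are optimal among descent methods that search in the span of the computed subgradients. To see this, take the standard function $\gamma\max_{i\le m}x_i+\frac\mu2\|x\|^2$ from [4], with $x^0=0$. The oracle may return $\gamma e_1,\gamma e_2,\dots$, so that the first $m-1$ steps are zero. Here one can take $G=3\gamma$ and $R=\gamma/(\mu\sqrt m)$, and then

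$$\Delta_{m-1}=\frac{G^2}{18\mu m}=\frac{GR}{6\sqrt m}.$$

## 4. RELATION WITH THE METHOD OF CONJUGATE GRADIENTS

A restart or a shortened step would destroy conjugacy. With the control sequences in (i) and (ii), neither occurs on a quadratic function.

**Theorem 4.** *Let $f$ be a strongly convex quadratic function, under the conditions of Theorem 3(i) or 3(ii). For every $N\ge1$, Algorithm 2 generates the conjugate gradient iterates, and hence solves (1) in at most $\dim E$ iterations.*

**Proof.** We use the classical properties of conjugate gradients [18]. The gradients $g^i$ are mutually orthogonal, and $x^{t+1}$ minimizes $f$ on $x^0+\operatorname{span}\{g^0,\dots,g^t\}$. The search direction is proportional to

$$\bar p^t=W_t^{-1}\sum_{i\le t}\frac{g^i}{\|g^i\|^2},\qquad W_t=\sum_{i\le t}\|g^i\|^{-2}.$$

The vector $\bar p^t$ is the shortest one in $\operatorname{co}\{g^0,\dots,g^t\}$, and it lies on $[\bar p^{t-1},g^t]$. So Algorithm 2 selects it as long as no restart has occurred. It remains to check that the conjugate gradient step triggers neither test in Step 3.

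Let $L$ be the largest eigenvalue of the Hessian. The largest gradient norm on the Lebesgue set is $\sqrt{2L\Delta_0}\le G$. Comparison with a gradient step gives $\|g^i\|^2\le2L(\Delta_i-\Delta_{i+1})$. Hence $\sum\|g^i\|^2\le G^2$, and the Cauchy inequality gives

$$\|\bar p^t\|^{-2}=W_t\ge(t+1)^2/G^2 .$$

For $i\le t$ we have $g^i\cdot(x^t-x^\star)=g^t\cdot(x^i-x^\star)=2\Delta_t$. The exact multiplier therefore satisfies

$$\lambda_t\|\bar p^t\|^2=2(\Delta_t-\Delta_{t+1})\le\bar p^t\cdot(x^t-x^\star)\le\frac{G\|x^t-x^\star\|}{t+1}<\theta_t ,$$

since $\|x^t-x^\star\|$ is at most $R$ in case (i) and at most $G/\mu$ in case (ii).

Next, $\alpha(g^i,x^{t+1})=\Delta_i-\Delta_{t+1}\le\Delta_i$. In case (i) we have $\Delta_i\le R\|g^i\|/2$, and in case (ii) we have $\Delta_i\le\|g^i\|^2/(2\mu)$. So $\alpha(\bar p^t,x^{t+1})$ is bounded, respectively, by

$$\frac R2\sqrt{\frac{t+1}{W_t}}\le\frac{GR}{2\sqrt{t+1}}\qquad\text{and}\qquad\frac{t+1}{2\mu W_t}\le\frac{G^2}{2\mu(t+1)} .$$

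Each bound is less than the corresponding $4\theta_{t+1}$. ∎

## 5. PIECEWISE-SMOOTH PROBLEMS

The dimension in Theorem 2 grows with the accuracy. We now turn to fixed functions of the kind tested in [3].

Let $f$ be a strongly convex maximum of finitely many convex $C^2$ functions, with minimizer $x^\star=0$. Let $f_0,\dots,f_k$ be the pieces active at $0$, and put $a_i=\nabla f_i(0)$. We call the minimum *nondegenerate* if the $a_i$ are affinely independent and $0$ lies in the relative interior of the simplex $P=\operatorname{co}\{a_i\}$.

Put $V=\operatorname{span}P$ and $U=V^\perp$. Subscripts $U,V$ denote projections, and we write $u^t=x^t_U$, $v^t=x^t_V$. We assume $2\le k<\dim E$. The simplest example, after a translation, is

$$f(x)=\max\{x_1,x_2,x_3\}+\|x\|^2/2,\qquad x\in\mathbb R^3. \tag{15}$$

Near $0$, every subgradient has the form $g=\sum\chi_i\nabla f_i(x)$, and we associate with it $b=\sum\chi_ia_i\in P$. The set $\mathcal M=\{f_0=\dots=f_k\}$ is a manifold of codimension $k$ near $0$.

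Outside $\mathcal M$, the choice of subgradients is arbitrary. On $\mathcal M$ we break ties as follows. For each block, fix a unit vector $\nu\in V$ orthogonal to $z$. Among the $b$ allowed by Step 2, take an extreme point that maximizes $b\cdot\nu$. At $t=0$, take any vertex of $P$. Since $k\ge2$, the chosen $b$ lies on the relative boundary of $P$.

We call such runs *regular*. Every run that avoids $\mathcal M$ is regular, and a regular run exists from every starting point.

**Theorem 5.** *Let $f$ be as above, with a nondegenerate minimum and $2\le k<\dim E$. There is $c=c(f)\in(0,1)$ with the following property. Take any $N$ and any regular run of Algorithm 1, with restarts at arbitrary instants. If $s$ is a restart instant and*

$$\Delta_s\le\|u^s\|,\qquad\sum_{t=s}^{T-1}\Delta_t\le c^N,$$

*then $\|u^T-u^s\|\le\|u^s\|/2$. In particular, if $0<\Delta_0\le\|u^0\|$, then*

$$\Delta_t\ge\mu\|u^0\|^2/8\quad\text{for all}\quad t\le c^N/\Delta_0. \tag{16}$$

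**Proof.** Constants $C$ and $O(\cdot)$ now depend only on $f$. We may assume $T>s$, so that all points considered lie within $\sqrt{2c^N/\mu}$ of $0$.

Let $P$ contain the ball of radius $\kappa>0$ about $0$ in $V$. Define $y(x)\in V$ by $(a_i-a_0)\cdot y(x)=f_i(x)-f_0(x)$ for all $i$. The derivative of $y$ at $0$ is the projector onto $V$, and $\mathcal M=\{y=0\}$. The pieces active at $x$ are those that maximize $a_i\cdot y(x)$. Hence

$$g=b+O(\|x\|),\qquad b\cdot y(x)\ge\kappa\|y(x)\|,\qquad\kappa\|x_V\|\le f(x)-f_\star. \tag{17}$$

In a regular run $\|b\|\ge\kappa$. Thus $\kappa/2\le\|g^t\|\le G$ for a constant $G$.

Put $d^t=p^t/\|p^t\|^2$, and call a direction $p$ *transversal* if $\|p_U\|\le\|p\|/2$. We first prove that, if the earlier directions of the cycle are transversal, then

$$\|d^t-d^{t-1}\|\le H,\qquad\|d^t\|^2-\|d^{t-1}\|^2\le H,\qquad H=C^N. \tag{18}$$

At the first iteration of a cycle, $d^{t-1}$ is read as $0$.

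Within a cycle, let $p=p^{t-1}$ and $w=p+\|p\|^2g^t/(2G^2)$. By (3) and orthogonality, every vector $q$ of the new packet satisfies $q\cdot w\ge\kappa^2\|p\|^2/(8G^2)$. Since $\|w\|\le2\|p\|$, we get $\|p^t\|\ge\|p^{t-1}\|/C$.

Put $C_1=1+4(1+G)/\kappa$ and $\zeta=c_1/N$, with a small constant $c_1>0$. Choose $c$ so that all iterates have norm at most $\zeta$. In a block with $\|z\|\ge\zeta C_1^{-N}$, the preceding estimate gives $\|d^t\|\le C^N$, and (18) follows. This includes the first block of a cycle.

Now let $\|z\|<\zeta C_1^{-N}$. Denote the points, subgradients and directions of the block by $x_j,g_j,p_j$, $1\le j\le N$, and put $p_0=z$. We show by induction that

$$\|p_j-z\|\le C_1^j\|z\|^2,\qquad z\cdot(z-p_j)\le C_1^{2j}\|z\|^4. \tag{19}$$

Assume (19) for the indices below $j$. Those directions lie within $\zeta\|z\|$ of $z$. Let $\Pi$ be the projector onto $V\cap z^\perp$ and $y_i=y(x_i)$. Since $g_i\cdot p_{i-1}=0$ and $z$ is transversal, $\|b_i-\Pi b_i\|=O(\zeta)$ for $i\le j$. By (17),

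$$\tfrac\kappa2\|y_i\|\le b_i\cdot\Pi y_i\le C\|\Pi y_i\| .$$

For $i<j$, the difference $y_{i+1}-y_i$ is a multiple of a vector $z_V+O(\zeta\|z\|)$. Therefore

$$\|\Pi y_{i+1}-\Pi y_i\|\le C\zeta\|y_{i+1}-y_i\|\le C\zeta\bigl(\|\Pi y_i\|+\|\Pi y_{i+1}\|\bigr).$$

So either none of $y_1,\dots,y_j$ vanishes, or all do.

In the first case, consecutive unit vectors $\Pi y_i/\|\Pi y_i\|$ differ by $O(\zeta)$. The first of them, $\nu$, then satisfies $b_i\cdot\nu\ge\kappa/2-O(N\zeta)$ for all $i\le j$.

In the second case, let $\nu$ be the vector from the tie-breaking rule. The segment with ends $\frac\kappa2(\nu\pm z_V/\|z_V\|)$ lies in $P$, and $g\cdot p_{i-1}$ changes sign along it. It therefore contains an allowed $b$, so $b_i\cdot\nu\ge\kappa/2$.

In both cases, for small $c_1$,

$$\nu\cdot z=0,\qquad g_i\cdot\nu\ge\kappa/4\quad(i\le j).$$

Write $p_j=z+\chi(q-z)$ with $q\in\operatorname{co}\{g_1,\dots,g_j\}$. Multiplication by $\nu$ gives $\chi\le4\|p_j-z\|/\kappa$. Also $|q\cdot z|\le GC_1^{j-1}\|z\|^2$, because $g_i\cdot z=g_i\cdot(z-p_{i-1})$. By (3),

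$$\|p_j-z\|^2\le z\cdot(z-p_j)=\chi\,z\cdot(z-q)\le C_1^j\|z\|^2\|p_j-z\| .$$

This proves (19). Now $\|p_j\|\ge\|z\|/2$, and

$$\Bigl\|\frac{p_j}{\|p_j\|^2}-\frac z{\|z\|^2}\Bigr\|=\frac{\|p_j-z\|}{\|p_j\|\,\|z\|},\qquad\|z\|^2-\|p_j\|^2\le2z\cdot(z-p_j).$$

Together with (19), these relations give (18).

We finish by induction on $t$, $s\le t<T$. Put $\rho=\|u^s\|$. Assume that $\|u^i-u^s\|\le\rho/2$ for $s\le i\le t$, and that $p^i$ is transversal for $s\le i<t$.

By (17) and $\Delta_s\le\rho$, we have $\|x^i\|\le C\rho$. Hence $\|g^i_U\|\le C\rho$ and $\|p^i_U\|\le C\rho$ for $s\le i\le t$. Strong convexity gives $\Delta_i\ge\mu\rho^2/8$. So by (18),

$$\frac{\|p^t_U\|^2}{\|p^t\|^2}\le C\rho^2H(t-s+1)\le CH\sum_{i=s}^t\Delta_i\le\frac14$$

if $c$ is small. Thus $p^t$ is also transversal.

For a transversal direction, $\frac34\lambda_i\le d^i\cdot(v^i-v^{i+1})$. On an initial part $a\le i\le m$ of a cycle, summation by parts, (17), (18) and the monotonicity of $\Delta_i$ give

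$$\sum_{i=a}^md^i\cdot(v^i-v^{i+1})=\sum_{i=a}^m(d^i-d^{i-1})\cdot(v^i-v^{m+1})\le\frac{2H}\kappa\sum_{i=a}^m\Delta_i .$$

Summing over the cycles, we obtain for small $c$

$$\|u^{t+1}-u^s\|\le C\rho\sum_{i=s}^t\lambda_i\le CHc^N\rho\le\rho/2 .$$

This completes the induction. Estimate (16) follows from monotonicity and strong convexity. ∎

On $U$ we have $f(x)-f_\star=O(\|x\|^2)$. So for every small $\varepsilon$ there is an open set of starting points with $\Delta_0=O(\varepsilon)$ from which every regular run needs at least $c^N/(C\varepsilon)$ iterations to reach accuracy $\varepsilon$. A uniform iteration bound polynomial in $\ln(1/\varepsilon)$ would therefore require $N$ to grow at least like $\ln(1/\varepsilon)$.

Theorem 5 also applies to individual trajectories. With thresholds $\delta_r\to0$, an infinite run has infinitely many restarts by (4). An infinite regular run therefore has

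$$\sum_t\Delta_t=\infty,$$

unless $\|u^s\|<\Delta_s$ at all but finitely many restarts.

For the function (15) we have $g_U=x_U$, so the proof does not need the condition $\Delta_s\le\|u^s\|$. In that example the errors of an infinite regular run are summable only if the iterates eventually lie exactly in the plane $u=0$.

These statements do not contradict the computations in [3]. The constant $c^N$ may be extremely small, and the slowdown concerns restarts made close to the solution.

## 6. CONCLUSIONS

The worst-case efficiency of conjugate subgradient descent depends on how it forgets. With fixed memory and nonincreasing thresholds on the norm of the direction, its dimension-free complexity on strongly convex problems is at best the square of the optimal one, up to a logarithmic factor. Fixed blocks and exactly orthogonal subgradients also exclude a uniform linear rate, already for a maximum of three quadratics in three variables.

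A test on the linearization error, together with a bound on the step, gives the optimal orders with a packet of two vectors and preserves finite termination on strongly convex quadratics. The logarithmic gap between Theorems 1 and 2, and the exact dependence of these bounds on $N$, remain open.

## REFERENCES

1. Wolfe, P., A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions, *Math. Program. Study*, 1975, vol. 3, pp. 145–173.
2. Lemaréchal, C., An Extension of Davidon Methods to Non-differentiable Problems, *Math. Program. Study*, 1975, vol. 3, pp. 95–109.
3. Nurminskii, E.A. and Tien, D., Method of Conjugate Subgradients with Constrained Memory, *Autom. Remote Control*, 2014, vol. 75, no. 4, pp. 646–656.
4. Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Boston: Kluwer, 2004.
5. Díaz, M. and Grimmer, B., Optimal Convergence Rates for the Proximal Bundle Method, *SIAM J. Optim.*, 2023, vol. 33, no. 2, pp. 424–454.
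6. Jiang, L., Tang, K., and Zhang, Z., Optimal Parameter-Free First-Order Methods for Convex Optimization with Unknown Growth and Smoothness, arXiv:2607.11878, 2026.
7. Drori, Y. and Taylor, A.B., Efficient First-Order Methods for Convex Minimization: A Constructive Approach, *Math. Program.*, 2020, vol. 184, pp. 183–220.
8. Nesterov, Yu., Gasnikov, A., Guminov, S., and Dvurechensky, P., Primal–Dual Accelerated Gradient Methods with Small-Dimensional Relaxation Oracle, *Optim. Methods Softw.*, 2021, vol. 36, no. 4, pp. 773–810.
9. Davis, D. and Jiang, L., A Local Nearly Linearly Convergent First-Order Method for Nonsmooth Functions with Quadratic Growth, arXiv:2205.00064, 2022.
10. Zhang, Z. and Sra, S., Linearly Convergent Algorithms for Nonsmooth Problems with Unknown Smooth Regions, arXiv:2507.19465, 2025.
11. Lin, Z. and Zhang, Z., Proximal Bundle Methods: Global Linear Convergence under Piecewise Smoothness and Universal Acceleration, arXiv:2609.11480, 2026.
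12. Hiriart-Urruty, J.-B. and Lemaréchal, C., *Convex Analysis and Minimization Algorithms II*, Berlin: Springer, 1993.
13. Kiwiel, K.C., An Aggregate Subgradient Method for Nonsmooth Convex Minimization, *Math. Program.*, 1983, vol. 27, pp. 320–341.
14. Polyak, B.T., Minimization of Unsmooth Functionals, *USSR Comput. Math. Math. Phys.*, 1969, vol. 9, no. 3, pp. 14–29.
15. Powell, M.J.D., Restart Procedures for the Conjugate Gradient Method, *Math. Program.*, 1977, vol. 12, pp. 241–254.
16. Taylor, A.B., Hendrickx, J.M., and Glineur, F., Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods, *Math. Program.*, 2017, vol. 161, pp. 307–345.
17. Mifflin, R. and Sagastizábal, C., A VU-Algorithm for Convex Minimization, *Math. Program.*, 2005, vol. 104, pp. 583–608.
18. Hestenes, M.R. and Stiefel, E., Methods of Conjugate Gradients for Solving Linear Systems, *J. Res. Natl. Bur. Stand.*, 1952, vol. 49, no. 6, pp. 409–436.
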